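# Short Proofs for Sparse Regression Incorporating Graphical Structure among Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

The SRIG estimator of Yu and Liu (2016) penalizes regression coefficients through the overlapping neighborhoods of a predictor graph. We give a short, self-contained proof of its finite sample bounds under the original assumptions. The proof compares two values of the objective function and evaluates one Gaussian exponential moment. It lowers the constant 16 to 9 for prediction and to 4 for estimation, and it reduces the failure probability. The same comparison, made at two other points, proves the model selection theorems without subgradients or a dual certificate. It also shows that the irrepresentable condition assumed for fixed designs can be deleted.

**Keywords:** Graph; Latent group Lasso; Model selection; Oracle inequality; Sparse regression

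## 1 Introduction

Penalized least squares is a standard tool for regression with many predictors. Its theory has two main parts: bounds on the prediction and estimation errors, and recovery of the true model. For the SRIG method, a latent group Lasso (Obozinski et al. (2011)) whose groups are graph neighborhoods, Yu and Liu (2016) obtained both. We take their finite sample bounds (Theorem 1) as the main theorem, and also treat their selection results (Theorems 2–4).

Error bounds of this type are usually derived from the basic inequality and a restricted eigenvalue condition, as in Bickel et al. (2009). For example, Lounici et al. (2009) handled disjoint groups using a chi-squared tail inequality with two regimes, and Percival (2012) studied overlapping groups. Negahban et al. (2012) built a general theory of decomposable penalties. Bellec et al. (2017) proved more general inequalities using subdifferential calculus and Gaussian concentration. Stephenson et al. (2019) and He et al. (2026) gave bounds for doubly sparse versions of SRIG, and the latter note that Yu and Liu's condition on the graph makes the penalty decomposable.

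Model selection is usually treated by a second method. One solves the problem on the true support and verifies the subgradient conditions elsewhere (Zhao and Yu (2006); Wainwright (2009)). Zhou et al. (2009) used this method to show that adaptive weights can replace the irrepresentable condition for the Lasso. Such a condition is nevertheless assumed in Yu and Liu's Theorem 3 and in its square-root analogue (Li et al. (2024)).

In this paper, we obtain all four theorems from one elementary inequality. For Theorem 1, the outline remains that of Bickel et al. (2009), and the simplification lies in what is needed to carry it out. We decompose only the error vector, read all three bounds from one scalar inequality, and replace the imported tail inequality by a one-line moment bound of the kind used by Laurent and Massart (2000). For model selection, the second method is not needed at all. We instead project the contribution of the useless predictors onto the span of the useful ones. This adapts the argument of Tropp (2004) for noiseless basis pursuit; Tropp (2006, Lemma 6) is a related result for the noisy $l_1$ problem. Yu and Liu's own proofs are in a supplement that we have not seen, so our comparisons of technique refer to the works cited above.

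Section 2 gives the setting and the idea. Section 3 states the results, and Section 4 concludes. Complete proofs follow in the supplementary material.

## 2 Motivation and Methodology

Let $Y=X\beta^0+\epsilon$, where $X$ is an $n\times p$ matrix with columns $X_j$ and rows $x_k^T$. Let $G$ be an undirected graph on $\{1,\dots,p\}$. The neighborhood $\mathcal N_i$ consists of $i$ and its neighbors, and $d_i=|\mathcal N_i|$. A *decomposition* of $\beta$ is a representation $\beta=\sum_iV^{(i)}$ with $\operatorname{supp}(V^{(i)})\subseteq\mathcal N_i$. For positive weights $\tau_i$, put

$$\|\beta\|_{G,\tau}=\min\sum_{i=1}^p\tau_i\|V^{(i)}\|_2, \tag{1}$$

where the minimum is over all decompositions. Those attaining it are called *optimal*. Adding decompositions shows that (1) satisfies the triangle inequality. The Euclidean triangle inequality gives $\|\beta\|_{G,\tau}\ge\tau_*\|\beta\|_2$, where $\tau_*=\min_i\tau_i$. For $\lambda>0$, a SRIG estimate $\hat\beta$ is any solution of

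$$\min_{\beta\in R^p}\ \frac1{2n}\|Y-X\beta\|_2^2+\lambda\|\beta\|_{G,\tau}. \tag{2}$$

Write $J_0=\operatorname{supp}(\beta^0)$ and $s_0=|J_0|$. Let $K=K_{G,\tau}$ be the least integer such that every vector supported in $J_0$ has an optimal decomposition with at most $K$ nonzero parts. For a set $S$, the matrix $X_S$ contains the columns indexed by $S$, and $v_S$ is $v$ with the entries outside $S$ set to zero.

The only property of $\hat\beta$ that we use is that no competitor has a smaller objective value. Three competitors suffice.

| Competitor | What the comparison gives |
|---|---|
| The true vector $\beta^0$ | The finite sample bounds |
| The vector supported in $J_0$ whose fit is closest to $X\hat\beta$ | $\hat\beta_{J_0^c}=0$ |
| The least squares estimate on $J_0$ | Correct signs and asymptotic normality |

## 3 Theoretical Properties

Conditions and theorems are numbered as in Yu and Liu (2016).

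### 3.1 Finite Sample Bounds

Here the design is fixed, and the conditions are as follows.

**(A1)** The errors are i.i.d. $N(0,\sigma^2)$.

**(A2)** If $i\in J_0$, then $\mathcal N_i\subseteq J_0$.

**(A3)** There is $\kappa>0$ such that

$$\frac1n\|X\beta\|_2^2\ge\kappa^2\sum_{j\in J}\tau_j^2\|V^{(j)}\|_2^2$$

whenever $|J|\le s_0$ and $(V^{(j)})$ is an optimal decomposition of $\beta\ne0$ with $\sum_{j\notin J}\tau_j\|V^{(j)}\|_2\le3\sum_{j\in J}\tau_j\|V^{(j)}\|_2$.

All our comparisons use the following form of the basic inequality.

**Lemma 1.** *Assume (A2). Let $\bar\beta$ be any vector supported in $J_0$, possibly depending on the data. Put $u=\hat\beta-\bar\beta$, $a=\|u_{J_0}\|_{G,\tau}$ and $b=\|u_{J_0^c}\|_{G,\tau}$. Then*

$$\frac1n\|Xu\|_2^2\le\frac2n(Y-X\bar\beta)^TXu+2\lambda(a-b). \tag{3}$$

**Theorem 1.** *Assume (A1)–(A3). Let $\eta_i$ be the largest singular value of $X_{\mathcal N_i}/\sqrt n$, let $A>8$, and suppose that*

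$$\lambda\tau_i\ge\frac{2\sigma\eta_i}{\sqrt n}\left(d_i+A\sqrt{d_i}\log p\right)^{1/2}\quad\text{for all } i.$$

*With probability at least $1-e^{1/8}p^{1-A/4}$, every solution of (2) satisfies*

$$\frac1n\|X(\hat\beta-\beta^0)\|_2^2\le\frac{9\lambda^2K}{\kappa^2},\qquad
\|\hat\beta-\beta^0\|_{G,\tau}\le\frac{4\lambda K}{\kappa^2},\qquad
\|\hat\beta-\beta^0\|_2\le\frac{4\lambda K}{\kappa^2\tau_*}.$$

**Remark 1.** This implies the original theorem, which has the constant 16 in all three bounds and probability $1-p^{1-q}$, where $q=\frac18\min\{A,A^2\log p\}$. Indeed, for $p\ge2$ we have $A\log p>1$, so $e^{1/8}p^{1-A/4}\le p^{1-A/8}\le p^{1-q}$. For $p=1$ the original probability bound is zero.

### 3.2 Model Selection Consistency

Nothing in this subsection is needed for Theorem 1. Define

$$m_j=\frac{\tau_j}{\sqrt{d_j}},\qquad m=\min_{j\notin J_0}m_j,\qquad T=\sqrt{s_0}\max_{j\in J_0}\tau_j.$$

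Let $P$ be the orthogonal projection onto the column space of $X_{J_0}$, and let $\tilde\beta$ be the least squares estimate supported in $J_0$. We draw on the following conditions.

**(A4)** The rows $x_1,x_2,\dots$ form a fixed sequence, and $X^TX/n$ tends to a positive definite matrix $\mathcal M$.

**(A5)** The errors are i.i.d. with mean zero and variance $\sigma^2<\infty$.

**(A6)** $s_0=O(n^{\delta_0})$ for some $\delta_0\in(0,1)$.

**(A7)** $\|X_j\|_2\le\sqrt n\,Q_1$ for all $j\notin J_0$.

**(A8)** All eigenvalues of $X_{J_0}^TX_{J_0}/n$ are at least $Q_2>0$.

The three selection theorems follow from one deterministic statement.

**Proposition 1.** *Assume (A2), (A7), (A8) and*

$$2Q_1T<m\sqrt{Q_2},\qquad \max_{j\notin J_0}\frac1n\left|X_j^T(I-P)\epsilon\right|\le\frac{\lambda m}2. \tag{4}$$

*Then every solution of (2) has $\hat\beta_{J_0^c}=0$ and $\|\hat\beta-\tilde\beta\|_2\le2\lambda T/Q_2$.*

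If $J_0$ is empty we set $T=0$. If $J_0^c$ is empty, (4) imposes no restriction.

**Theorem 2.** *Let $p$ be fixed and assume (A2), (A4) and (A5). Suppose that $\sqrt n\lambda\to0$ and $n^{(\gamma+1)/2}\lambda\to\infty$ for some $\gamma>0$. Suppose also that $\tau_j=O(1)$ on $J_0$ and $\liminf n^{-\gamma/2}\tau_j>0$ on $J_0^c$. Then $\Pr(\hat\beta_{J_0^c}=0)\to1$, and the $J_0$ coordinates of $\sqrt n(\hat\beta-\beta^0)$ converge in distribution to $N(0,\sigma^2(\mathcal M_{J_0,J_0})^{-1})$.*

Now let $p=p(n)\to\infty$, with $1\le s_0<p$. Put $\beta^0_{\min}=\min_{j\in J_0}|\beta_j^0|$ and $\ell(k)=\log\max\{k,2\}$. The conditions on the tuning parameter and the signal are

$$\frac1{\lambda m}\sqrt{\frac{\ell(p-s_0)}n}\to0,\qquad
\frac1{\beta^0_{\min}}\left(3\sigma\sqrt{\frac{\ell(s_0)}{nQ_2}}+\frac{\lambda T}{Q_2}\right)\to0. \tag{5}$$

For random weights, limits are taken in probability.

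**Theorem 3.** *Let the design be fixed. Assume (A1), (A2), (A6)–(A8) and (5), with $Q_1,Q_2$ constant. Suppose that $\max_{j\in J_0}m_j=O_p(1)$ and $\liminf n^{-\gamma}m>0$ for some $\gamma>\delta_0$. Then, with probability tending to one, every solution of (2) satisfies $\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta^0)$.*

For a random design, the conditions are the following.

**(A10)** The rows of $X$ are i.i.d. $N(0,\Sigma)$ and independent of $\epsilon$, with $\Sigma_{jj}=1$. Also $p<e^{n/(4Q_3^2)}$, where $Q_3>4\sqrt{5/3}$.

**(A11)** $\Lambda=\frac{16}{17}\min\{\theta^T\Sigma\theta:\|\theta\|_2=1,\ |\operatorname{supp}(\theta)|\le s_0\}>0$.

**(A12)** $s_0<\frac{\Lambda}{16Q_3}\sqrt{n/\log p}$.

**Theorem 4.** *Assume (A1), (A2), (A10)–(A12), and (5) with $Q_2=\Lambda$. If $s_0\max_{j\in J_0}m_j=o(m\sqrt\Lambda)$, the conclusion of Theorem 3 holds.*

**Remark 2.** The original Theorem 2 concludes only that $\hat\beta_{J_0^c}\to0$ in probability. The original Theorem 3 also assumes the irrepresentable condition (A9). The original Theorem 4 has $s_0^{3/2}$ in place of $s_0$ in the condition on the weights. Both assert correct signs for some solution, rather than every solution.

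**Remark 3.** Yu and Liu write $\log k$ where (5) has $\ell(k)$. The two differ only if $s_0=1$ or $p-s_0=1$, and there the change is necessary. Take a graph without edges, $p=\lfloor n^{1/4}\rfloor$, $\lambda=n^{-2}$, and either $X^TX=nI$ or $\Sigma=I$. Both examples below satisfy the original conditions read literally.

- Let $J_0=\{1\}$, $\beta^0_1=\pm1/n$, $\tau_1=1$, and $\tau_j=n^2$ for $j>1$. The two laws of the data have Kullback–Leibler divergence $2/(n\sigma^2)\to0$, so no method recovers both signs.
- Let $J_0=\{1,\dots,p-1\}$, $\beta_j^0=\tau_j=1$ on $J_0$, and $\tau_p=n$. Then $\hat\beta$ is within $O_p(1/n)$ of the full least squares estimate, whose last coordinate has exact order $n^{-1/2}$. Hence $\Pr(\hat\beta_p=0)\to0$.

## 4 Conclusion

Under (A2), no edge joins a useful predictor to a useless one, so the SRIG penalty splits into two parts. Once this is observed, the finite sample bounds take one comparison of objective values and one exponential moment. Two more comparisons give model selection. Neither the subgradient conditions nor any structure theory for overlapping decompositions is required.

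## Supplementary Material

Sections S.1 and S.2 contain the whole proof of the main theorem.

### S.1 Proof of Lemma 1

By (A2) and the symmetry of $G$, the set $\mathcal N_i$ lies in $J_0$ when $i\in J_0$, and in $J_0^c$ otherwise. Thus (1) consists of two separate minimizations: the parts with $i\in J_0$ must sum to $\beta_{J_0}$, and the others must sum to $\beta_{J_0^c}$. In particular,

$$\|\hat\beta\|_{G,\tau}=\|\bar\beta+u_{J_0}\|_{G,\tau}+b\ge\|\bar\beta\|_{G,\tau}-a+b.$$

Comparing the values of (2) at $\hat\beta$ and $\bar\beta$ therefore gives

$$\frac1{2n}\|(Y-X\bar\beta)-Xu\|_2^2\le\frac1{2n}\|Y-X\bar\beta\|_2^2+\lambda(a-b).$$

Expanding the square yields (3). ∎

### S.2 Proof of Theorem 1

*The noise.* For $g\sim N(0,1)$ and $0\le t\le1/4$,

$$\log Ee^{t(g^2-1)}=-t-\tfrac12\log(1-2t)=\sum_{k\ge2}\frac{(2t)^k}{2k}\le\frac{t^2}{1-2t}\le2t^2.$$

By Markov's inequality,

$$\Pr(\chi^2_d>d+y)\le e^{2dt^2-ty}. \tag{6}$$

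The centered Gaussian vector $X_{\mathcal N_i}^T\epsilon$ has covariance at most $n\sigma^2\eta_i^2I$, so its squared length is stochastically at most $n\sigma^2\eta_i^2\chi^2_{d_i}$. Apply (6) with $t=1/(4\sqrt{d_i})$ and $y=A\sqrt{d_i}\log p$, and sum over $i$. Outside an event of probability at most $e^{1/8}p^{1-A/4}$,

$$\frac2n\|X_{\mathcal N_i}^T\epsilon\|_2\le\lambda\tau_i\quad\text{for all } i. \tag{7}$$

*The bounds.* Assume (7) and take $\bar\beta=\beta^0$ in Lemma 1. We may suppose $u\ne0$. Since (1) separates as in S.1, the definition of $K$ applied to $u_{J_0}$ gives an optimal decomposition $(V^{(i)})$ of $u$ with at most $K$ nonzero parts indexed by $J_0$. The terms $\tau_i\|V^{(i)}\|_2$ sum to $a$ over $J_0$ and to $b$ over $J_0^c$.

By (7) and Cauchy–Schwarz, $\frac2n\epsilon^TXu=\sum_i\frac2n\epsilon^TXV^{(i)}\le\lambda(a+b)$. So (3) gives

$$R:=\frac1n\|Xu\|_2^2\le\lambda(3a-b).$$

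Hence $b\le3a$ and $a>0$, and (A3) applies with $J=J_0$. With $L=\lambda K/\kappa^2$, Cauchy–Schwarz and (A3) give

$$a^2\le K\sum_{i\in J_0}\tau_i^2\|V^{(i)}\|_2^2\le\frac{KR}{\kappa^2}\le L(3a-b).$$

It follows that $a\le3L$, so $R\le3\lambda a\le9\lambda L$. It also follows that

$$\tau_*\|u\|_2\le\|u\|_{G,\tau}=a+b\le4a-a^2/L\le4L.$$

These are the three bounds. ∎

### S.3 Proof of Proposition 1

If $v$ is supported in $J_0$ and $w$ in $J_0^c$, then

$$\|v\|_{G,\tau}\le T\|v\|_2,\qquad m\|w\|_1\le\|w\|_{G,\tau}. \tag{8}$$

For the first inequality, decompose $v$ into its coordinates. For the second, note that an optimal decomposition of $w$ uses only indices $j\notin J_0$, and for these $m\|V^{(j)}\|_1\le m\sqrt{d_j}\|V^{(j)}\|_2\le\tau_j\|V^{(j)}\|_2$.

Let $w=\hat\beta_{J_0^c}$, and let $v$ be the vector supported in $J_0$ with $Xv=PXw$. Apply Lemma 1 with $\bar\beta=\hat\beta_{J_0}+v$. Then $u=w-v$ and $Xu=(I-P)Xw$. Since $(I-P)(Y-X\bar\beta)=(I-P)\epsilon$, inequalities (3), (4) and (8) give

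$$0\le\frac2n\epsilon^T(I-P)Xw+2\lambda(a-b)\le\lambda m\|w\|_1+2\lambda(a-b)\le\lambda(2a-b).$$

Combining this with (8), (A8) and (A7),

$$b\le2a\le2T\|v\|_2\le\frac{2T\|Xw\|_2}{\sqrt{nQ_2}}\le\frac{2Q_1T}{\sqrt{Q_2}}\|w\|_1\le\frac{2Q_1T}{m\sqrt{Q_2}}\,b.$$

The last coefficient is less than one by (4). Thus $b=0$, that is, $\hat\beta_{J_0^c}=0$.

Now apply Lemma 1 with $\bar\beta=\tilde\beta$. This time $u$ is supported in $J_0$, so $Xu$ is orthogonal to $Y-X\tilde\beta$. Therefore $Q_2\|u\|_2^2\le2\lambda a\le2\lambda T\|u\|_2$. ∎

### S.4 Proof of Theorem 2

By (A4), conditions (A7) and (A8) hold with fixed constants for large $n$. The hypotheses give $T=O(1)$, $m\to\infty$ and $\sqrt n\lambda m\to\infty$. Each variable $X_j^T(I-P)\epsilon/n$ is centered with variance $O(1/n)$, so (4) holds with probability tending to one. Proposition 1 gives $\Pr(\hat\beta_{J_0^c}=0)\to1$ and $\sqrt n(\hat\beta-\tilde\beta)\to0$ in probability.

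Condition (A4) also implies $\max_{k\le n}\|x_k\|_2^2/n\to0$. The Lindeberg central limit theorem then gives $X_{J_0}^T\epsilon/\sqrt n\to N(0,\sigma^2\mathcal M_{J_0,J_0})$ in distribution. So $\tilde\beta$, and hence $\hat\beta$, has the stated limit law. ∎

### S.5 Proof of Theorem 3

By (A2), $d_j\le s_0$ on $J_0$, so $T\le s_0\max_{j\in J_0}m_j$. Hence $T/m=O_p(n^{\delta_0-\gamma})$, and the first part of (4) holds with probability tending to one.

For $j\notin J_0$, the variable $X_j^T(I-P)\epsilon/n$ is centered Gaussian with variance at most $\sigma^2Q_1^2/n$. For $j\in J_0$, the variable $\tilde\beta_j-\beta_j^0$ is centered Gaussian with variance at most $\sigma^2/(nQ_2)$. The bound $\Pr(|g|>z)\le2e^{-z^2/2}$ and a union bound give

$$\max_{j\notin J_0}\frac{|X_j^T(I-P)\epsilon|}n=O_p\left(\sigma Q_1\sqrt{\frac{\ell(p-s_0)}n}\right),\qquad
\|\tilde\beta-\beta^0\|_\infty=O_p\left(\sigma\sqrt{\frac{\ell(s_0)}{nQ_2}}\right). \tag{9}$$

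By (5), the second part of (4) also holds with probability tending to one. On the event (4), Proposition 1 shows that every solution vanishes outside $J_0$ and satisfies

$$\|\hat\beta-\beta^0\|_\infty\le\|\tilde\beta-\beta^0\|_\infty+\frac{2\lambda T}{Q_2}.$$

The right side is $o_p(\beta^0_{\min})$ by (5) and (9). ∎

### S.6 Proof of Theorem 4

Apply (6) with $d=y=n$ and $t=1/4$. It shows that (A7) holds with $Q_1=\sqrt2$, except with probability at most $pe^{-n/8}$, which tends to zero by (A10).

Each entry of $D=X_{J_0}^TX_{J_0}/n-\Sigma_{J_0,J_0}$ is centered with variance $(1+\Sigma_{jk}^2)/n\le2/n$. Markov's inequality for the squared Frobenius norm and (A12) give

$$\Pr\left(\|D\|_F>\frac\Lambda{16}\right)\le\frac{512s_0^2}{n\Lambda^2}<\frac2{Q_3^2\log p}\to0.$$

The eigenvalues of $\Sigma_{J_0,J_0}$ are at least $17\Lambda/16$, so (A8) holds with $Q_2=\Lambda$ with probability tending to one.

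The first part of (4) follows from $T\le s_0\max_{j\in J_0}m_j=o(m\sqrt\Lambda)$. The bounds (9) hold conditionally on $X$, uniformly over designs satisfying (A7) and (A8). The argument after (9) then applies unchanged. ∎
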